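\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Capacity of Single-Server Private Linear Transformation with Individual Privacy Is NP-Hard under Randomized Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In single-server Private Linear Transformation (PLT) with individual privacy, a user retrieves $L$ MDS-coded linear combinations of $D$ out of $K$ messages, and the server must learn nothing about whether any given message is involved. Heidarzadeh, Esmati, and Sprintson gave closed-form upper and lower bounds on the capacity of this problem and asked for its exact value.

We show that this value can depend on how an integer factors. For every $L$, we encode suitable large integers $v$ and $r$ in a pair $(K,D)$ so that the capacity is $1/3$ if $r$ is a product of two positive integers not exceeding $v$, and $1/4$ otherwise. The earlier bounds for these pairs are $1/2$ and $\Theta(v^{-3})$. Our converse covers linear and non-linear protocols over all finite fields, and our protocols approach the capacity as the field grows. Consequently, for every fixed $L$ and with $K,D$ given in binary, computing the capacity is at least as hard as factoring, and is NP-hard under zero-error randomized reductions. Unless $\mathrm{NP}=\mathrm{ZPP}$, no polynomial-time computable upper and lower bounds have ratio less than $4/3$ for all parameters.
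\end{abstract}

\section{Introduction}
A server holds $K$ messages, and a user needs $L$ independent linear combinations of $D$ of them. The user wants to download as little as possible without changing the server's belief that any particular message is among the $D$. This is the problem of single-server \emph{Private Linear Transformation with individual privacy (IPLT)}, introduced by Heidarzadeh, Esmati, and Sprintson~\cite{HES}. It models, for instance, a user who reduces the dimension of a selection of remotely stored records and must not disclose whether a given person's record was selected.

Individual privacy first appeared in Private Information Retrieval with side information~\cite{HKRS}, and was studied further for retrieval in~\cite{HS22} and for one linear combination in~\cite{HS20}. The stronger requirement of joint privacy hides the whole set of $D$ messages. Under joint privacy, when the coefficients form a maximum distance separable (MDS) matrix, the capacity is $L/(K-D+L)$~\cite{HESJ}.

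For individual privacy and MDS coefficients, let $R=K\bmod D$ and $S=\gcd(D+R,R)$. It was proved in~\cite{HES} that the capacity $C$ satisfies
\begin{equation}\label{eq:old}
\min\Big\{1,\frac RL\Big\}\le \frac1C-\Big\lfloor\frac KD\Big\rfloor\le\min\Big\{\frac RS,\frac RL\Big\}.
\end{equation}
The two sides agree if $R\le L$ or $R\mid D$. The remaining cases form the first open problem of~\cite{HES}, and the multi-server study~\cite{EH} records them as open even for $L=1$. Two questions arise: (i)~can both sides of~\eqref{eq:old} be loose? (ii)~can they be refined, by further formulas of this kind, until they meet?

\subsection{Main Contributions}
We answer the first question in the affirmative and, under a standard complexity assumption, the second in the negative. For every $L$, we determine the capacity on an infinite family of parameters with $D<K<2D$. It is $1/3$ or $1/4$ according to whether a certain integer appears in a certain multiplication table. A polynomial-time method for computing the capacity would therefore factor integers in polynomial time, and would imply $\mathrm{NP}=\mathrm{ZPP}$.

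For the converse, we turn any protocol of rate above $1/4$ on this family into a weighted configuration of points and lines whose total weight is slightly less than $4$. We then classify such configurations. Only one shape, made of two lines and two pencils of lines, can give the required total weight, and the formula for its weight contains a product of two integers. The same shape yields our protocol of rate $1/3$.

The total weight in question is the fractional covering number of a linear hypergraph. Fractional covering numbers have been studied for hypergraphs with bounded edges in~\cite{CFGG}, and for hypergraphs with bounded intersections in~\cite{GLPR}; we do not use those results. We borrow the rank inequality of~\cite{HES}, its device of rescaling the columns of one MDS matrix, and the reduction of a matrix game to a square submatrix due to Shapley and Snow~\cite{SS}. The hardness of finding a divisor in a given interval is also known, and is attributed to Alon and Kilian in~\cite[Ch.~2]{AB}. We reprove the version that we need by the usual encoding with logarithms of primes.

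\subsection{Notation}
Random variables are in bold, $H(\cdot)$ is entropy in bits, and $[n]=\{1,\dots,n\}$. The denominator of a rational number $T$ in lowest terms is $\den(T)$. The $v\times v$ multiplication table is
\[
\mathcal M_v\triangleq\{ab: a,b\in[v]\}.
\]

\section{Problem Setup}
We use the model of~\cite{HES}.

\subsection{Models and Assumptions}
Let $1\le L\le D\le K$. The messages are the rows of a uniformly random matrix $\mathbf X\in\mathbb F_q^{K\times N}$, so each has entropy $B=N\log_2q$. The support $\mathbf W$ is a uniformly random $D$-subset of $[K]$. The coefficient matrix $\mathbf V$ is uniform on the set $\mathbb V$ of $L\times D$ MDS matrices, i.e., those in which any $L$ columns are independent. The variables $\mathbf X,\mathbf W,\mathbf V$ are independent. The user knows $(\mathbf W,\mathbf V)$ and demands $\mathbf Z=\mathbf V\mathbf X_{\mathbf W}$, where $\mathbf X_{\mathbf W}$ consists of the rows indexed by $\mathbf W$.

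\subsection{Privacy and Recoverability Conditions}
The user computes a discrete query $\mathbf Q$ from $(\mathbf W,\mathbf V)$ and private randomness. The server returns an answer $\mathbf A$, which is an arbitrary function of $(\mathbf Q,\mathbf X)$. \emph{Individual privacy} requires
\[
\Pr(i\in\mathbf W\mid\mathbf Q=Q)=D/K
\]
for every $i\in[K]$ and every query $Q$ that occurs. \emph{Recoverability} requires $H(\mathbf Z\mid\mathbf A,\mathbf Q,\mathbf W,\mathbf V)=0$.

\subsection{Problem Statement}
A protocol meeting both conditions has \emph{rate} $LB/H(\mathbf A)$. The \emph{capacity} $C=C(K,D,L)$ is the supremum of the rate over all protocols and all field sizes. We ask how hard it is to compute $C$ from the binary expansions of $K$ and $D$.

\section{Main Results}
We consider parameters of the form
\begin{equation}\label{eq:KD}
K=t\big(4(vm-r)-m\big),\quad D=t\big(3(vm-r)-m\big),
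\end{equation}
where $v\ge2$, $m>r\ge1$, and $t\ge1$ are integers. Then $D<K<2D$, $R=K-D=t(vm-r)$, and
\begin{equation}\label{eq:ratio}
\frac KR=4-\frac1{v-r/m}.
\end{equation}
Fix an integer multiple $\kappa$ of $\sqrt2$ with $\kappa>2c_0$, where $c_0\ge1$ is the absolute constant of Lemma~\ref{lem:class} below. We call the parameters \emph{admissible} if
\begin{gather*}
v^2/2\le r\le v^2,\qquad |m-\kappa r|\le v,\\
\gcd(m,r)=1,\qquad t=2^{\lceil60\log_2v\rceil}L.
\end{gather*}
Below, $v_0$ is a sufficiently large constant that does not depend on $L$.

\begin{theorem}\label{thm:UB}
For admissible parameters with $v\ge v_0$, we have $C\le1/3$. If in addition $r\notin\mathcal M_v$, then $C\le1/4$.
\end{theorem}

The proof occupies Sections~\ref{sec:conf} and~\ref{sec:UB}.

\begin{theorem}\label{thm:LB}
For all parameters of the form~\eqref{eq:KD} with $r\in\mathcal M_v$, and all $L\le D$, we have $C\ge1/3$. For all admissible parameters with $v\ge v_0$, we have $C\ge1/4$.
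\end{theorem}

The protocols are given in Section~\ref{sec:LB}. Together, the two theorems determine the capacity.

\begin{corollary}\label{cor:cap}
For admissible parameters with $v\ge v_0$,
\[
C(K,D,L)=\begin{cases}1/3,& r\in\mathcal M_v,\\ 1/4,& r\notin\mathcal M_v.\end{cases}
\]
\end{corollary}

In Section~\ref{sec:hard} we deduce the following.

\begin{theorem}\label{thm:hard}
Fix $L\ge1$. Consider the problem of deciding whether $C(K,D,L)$ is $1/3$ or $1/4$, given $K$ and $D$ in binary with $D<K<2D$ and the promise that it is one of the two. This problem is NP-hard under zero-error randomized reductions running in expected polynomial time. Moreover, with an oracle for it, integers can be factored in deterministic polynomial time.
\end{theorem}

\begin{remark}
Suppose that bounds $C^-\le C\le C^+$ satisfy $C^+<\frac43C^-$ for all parameters. On the instances of Theorem~\ref{thm:hard}, $C=1/3$ exactly when $C^+\ge1/3$. Hence such bounds cannot be computable in polynomial time unless $\mathrm{NP}=\mathrm{ZPP}$. This covers every fixed expression built from the four arithmetic operations, floors, minima, greatest common divisors, and case distinctions, as in~\eqref{eq:old}.
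\end{remark}

\begin{remark}
For admissible parameters we have $S=t\ge L$, so~\eqref{eq:old} reads $(1+vm-r)^{-1}\le C\le1/2$. Both bounds are therefore loose, the lower one by a factor of order $v^3$.
\end{remark}

\begin{remark}
The hard instances have large $D/L$, and Theorem~\ref{thm:hard} makes no claim when this ratio is bounded. One step of the converse uses compactness, so we obtain no numerical value for $v_0$.
\end{remark}

\section{IPLT Protocols and Point-Line Configurations}\label{sec:conf}
Fix a protocol and a query $Q$. A \emph{candidate} is a pair $(W,V)$ of positive probability given $Q$, and its \emph{zero set} is $[K]\setminus W$. Extend each candidate's matrix $V$ to an $L\times K$ matrix by inserting zero columns outside $W$. Let $d(Q)$ be the dimension of the span of all rows of all these matrices.

\begin{lemma}\label{lem:rank}
We have $H(\mathbf A)\ge B\min_Qd(Q)$. Moreover, if $U_1,U_2,U_3$ are zero sets of candidates for $Q$, not necessarily distinct, then
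\begin{equation}\label{eq:chain}
d(Q)\ge L+\sum_{i=1}^3\min\{L,|I_i|\},
\end{equation}
where $I_1=U_1\setminus U_2$, $I_2=(U_1\cap U_2)\setminus U_3$, and $I_3=U_1\cap U_2\cap U_3$.
\end{lemma}

\begin{proof}
Given $Q$, the messages are uniform and the answer is a fixed function of them. By recoverability, this function determines the demand of every candidate. Thus $H(\mathbf A\mid\mathbf Q=Q)\ge d(Q)B$.

The second claim follows the converse of~\cite{HES}. List candidates one at a time. If a support contains $n$ indices outside all earlier supports, the MDS property shows that the span grows by at least $\min\{L,n\}$. The three given candidates bring $D$, $|I_1|$, and $|I_2|$ new indices. By privacy, further candidates cover the remaining set $I_3$, and together they add at least $\min\{L,|I_3|\}$.
\end{proof}

\begin{remark}\label{rem:half}
Let $D<K<2D$ and $R>L$. If $d(Q)\le2L$, then~\eqref{eq:chain} with $U_3=U_1$ forces any two zero sets to be equal or disjoint. Since they cover $[K]$, this gives $R\mid D$. Hence $C\le L/(2L+1)$ when $R\nmid D$. So for $K<2D$, the conditions of~\cite{HES} are also necessary for its upper bound on $C$ to be tight, and it is easy to decide whether $C\ge1/2$.
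\end{remark}

A \emph{configuration} is a finite incidence structure of points and lines with the following properties:
\begin{itemize}
\item two points lie on at most one common line;
\item the incidence matrix is square and nonsingular over $\mathbb Q$;
\item the points have positive \emph{masses} $\mu_p$ that sum to $1$ on every line;
\item the lines have positive \emph{weights} $w_\ell$ that sum to $1$ at every point.
\end{itemize}
By double counting, the total mass equals the total weight. This rational number $\tau$ is the \emph{size} of the configuration. Exchanging points with lines gives the \emph{dual} configuration, which has the same size.

\begin{lemma}\label{lem:sample}
Let the parameters be admissible with $v$ sufficiently large. If $d(Q)<4L$ for some query $Q$, then there is a configuration of size $\tau=K/R+O(v^{-13/2})$. If $d(Q)<3L$, then $\tau$ can be taken to be an integer.
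\end{lemma}

\begin{proof}
Put $n=v^{14}$ and $\delta=v^{-13/2}$. Independently draw $n$ zero sets from the posterior distribution given $Q$, and $n$ uniform indices from $[K]$. Form their $0/1$ membership matrix, with one row per set.

Each zero set has $R$ elements, and by privacy each index lies in the random zero set with probability $R/K$. By Hoeffding's inequality, all row and column averages are within $\delta$ of $R/K$, except with probability at most $4ne^{-2v}$. The sampled triples of zero sets define at most $3n^3$ sets $I_i$ as in Lemma~\ref{lem:rank}. The probability that a sampled index falls in one with fewer than $L$ elements is at most $3n^4L/K\le3v^{-4}$. Fix a sample avoiding both bad events.

The uniform strategies show that the zero-sum game with this matrix has value $\nu$ within $\delta$ of $R/K$. Delete repeated rows and columns, which preserves $\nu$. Suppose that two rows $U_1,U_2$ have ones in two common columns. The rows differ, so we may assume that $U_1\setminus U_2$ contains a sampled index. The columns differ, so some row $U_3$ contains exactly one of them. Then $I_1,I_2,I_3$ all contain sampled indices, and so all have at least $L$ elements. By~\eqref{eq:chain}, this contradicts $d(Q)<4L$. If $d(Q)<3L$, the same reasoning with $U_3=U_1$ shows that distinct rows have no common one at all.

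Choose a smallest submatrix $M$ admitting probability vectors $y,z$ with $y^{\top}M=\nu\mathbf 1^{\top}$ and $Mz=\nu\mathbf 1$. One exists, because the supports of a pair of optimal strategies give such a submatrix. By minimality, $y$ and $z$ are positive. If $Me=0$ with $e\ne0$, then $\nu\mathbf 1^{\top}e=y^{\top}Me=0$, so $z$ could be moved along $e$ until an entry vanishes, contrary to minimality. The columns of $M$ are therefore independent, and so are its rows. Taking rows as lines, with weights $y/\nu$ and masses $z/\nu$, gives a configuration of size $1/\nu$. If its lines are disjoint, all weights equal $1$ and the size is an integer.
\end{proof}

\section{Proof of Theorem~\ref{thm:UB}}\label{sec:UB}
The theorem rests on the following description of sizes just below $4$.

\begin{lemma}\label{lem:class}
There is an absolute constant $c_0\ge1$ with the following property. Consider a sequence of configurations of sizes $4-1/T$, along which $T\to\infty$ and $\lceil T\rceil-T$ tends to an irrational $\theta\in(0,1/2)$. Then all but finitely many of them satisfy at least one of:
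\begin{itemize}
\item[(A)] $\den(T)\le c_0T^2$;
\item[(B)] $\lceil T\rceil-T=ab/z$ for some positive integers $a,b,z$ with $a,b\le\lceil T\rceil$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
By~\eqref{eq:ratio}, for large $v$ the ratio $K/R$ is at distance at least $1/v$ from every integer. Lemma~\ref{lem:sample} then gives $d(Q)\ge3L$ for every query, and Lemma~\ref{lem:rank} gives $C\le1/3$.

Suppose that there is a sequence of admissible parameters, in which $L$ may vary, with $v\to\infty$, $r\notin\mathcal M_v$, and $C>1/4$. Lemmas~\ref{lem:rank} and~\ref{lem:sample} give configurations of sizes $4-1/T$ with
\[
T=v-r/m+O(v^{-9/2}).
\]
Since $r/m\to1/\kappa$, eventually $\lceil T\rceil=v$, and Lemma~\ref{lem:class} applies with $\theta=1/\kappa$. Either alternative gives $\den(T)=O(v^2)$, because in (B) we have $z=ab/(v-T)$. Also $m=O(v^2)$. Distinct fractions with denominators $O(v^2)$ differ by $\Omega(v^{-4})$, so eventually $T=v-r/m$.

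Now $\den(T)=m\ge\kappa v^2/2-v>c_0T^2$, so (B) holds and $r/m=ab/z$. As $r$ and $m$ are coprime, $r$ divides $ab$. Thus $r$ is the product of a divisor of $a$ and a divisor of $b$, which contradicts $r\notin\mathcal M_v$.
\end{proof}

The rest of this section proves Lemma~\ref{lem:class}. Throughout, $T$ is large, and all implied constants are absolute. In particular, they do not depend on $\theta$.

\subsection{A Bound on Denominators}
The next lemma extends the classical half-integrality of incidence matrices of graphs.

\begin{lemma}\label{lem:den}
Let $M$ be a nonsingular integer matrix with $O(1)$ marked rows and $O(1)$ marked columns. Suppose that deleting them leaves a $0/1$ matrix $M'$ with at most two ones in each column. For each marked row $i$, let $\rho_i\ge1$ bound the sum of the absolute values of its entries in unmarked columns. Define $\gamma_j\ge1$ likewise for marked columns, and suppose that $|M_{ij}|\le\rho_i\gamma_j$ when both $i$ and $j$ are marked. Then the entries of $M^{-1}$ have a common denominator that is $O(\prod_i\rho_i\prod_j\gamma_j)$.
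\end{lemma}

\begin{proof}
If $y$ is a linear dependency among the rows of a submatrix of $M'$, then so is the vector of signs of $y$. Hence a dependency that is unique up to scaling has nonzero entries of equal absolute value.

Let $M_0$ be a largest nonsingular submatrix of $M'$. By the observation above, every other row of $M'$ is a combination of the rows meeting $M_0$ with coefficients $0,\pm1$. Also, the entries of $M_0^{-1}$ lie in $\{0,\pm\frac12,\pm1\}$. Indeed, its $j$th row is the unique dependency among the rows of $M_0$ with column $j$ removed, scaled to have inner product $1$ with that column.

Write $M=\left[\begin{smallmatrix}M_0&E\\F&G\end{smallmatrix}\right]$ and $\Sigma=G-FM_0^{-1}E$. Since $M$ is nonsingular, $\Sigma$ is nonsingular and has order $O(1)$. Put $\rho_i=1$ and $\gamma_j=2$ for the unmarked rows and columns of $\Sigma$. The entries in row $i$ of $FM_0^{-1}$ have absolute value at most $\rho_i$, so $|\Sigma_{ij}|\le2\rho_i\gamma_j$. The integer matrix $2\Sigma$ therefore has determinant $\Delta$ within the stated bound. By the block inversion formula, $4\Delta M^{-1}$ is integral.
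\end{proof}

\subsection{Reduction to Three Cases}
We refer to both points and lines as \emph{elements}. The \emph{deficiency} of a point is $1-\mu_p$, and that of a line is $1-w_\ell$. At most four points and four lines have deficiency below $1/10$. So we can choose $\eta=10^{-6^i}$ with $0\le i\le8$ such that no deficiency lies in $[\epsilon,\eta)$, where $\epsilon=\eta^6$.

An element is \emph{major} if its deficiency is below $\epsilon$, and \emph{minor} otherwise. No element is incident with two major elements. A minor element is \emph{regular} if it is incident with a major one, and \emph{stray} otherwise. We record three facts, each of which has a dual.

First, a regular point lies on some minor line. Otherwise its major line would have weight $1$ and meet no other line. By nonsingularity, that line would have a single point, of mass $1$.

Second, a minor point lies on at most $4/\eta$ lines, because these lines are otherwise disjoint and each has mass at least $\eta$ elsewhere.

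Third, there are at most $64/\eta^2$ stray lines. Each has at most $4/\eta$ points, so it contains a minor point of mass at least $\eta/4$. There are at most $16/\eta$ such points, and each lies on at most $4/\eta$ lines.

An incident major point and major line form a \emph{flag}. The other major elements are \emph{lone}. A \emph{unit} is a flag, a lone point, or a lone line. Assign to a unit the points of its line, or the point itself if it is a lone point. These sets are disjoint, each has mass in $(1-\epsilon,1]$, and together they contain exactly the non-stray points. Hence there are at most four units.

Finally, an incident regular point and regular line form an \emph{isolated pair} if neither is incident with any other minor element. The \emph{type} of the pair consists of the two major elements incident with its members.

\subsubsection*{At most two units}
Here a regular element is incident with at most one regular element. So all but $O(1)$ elements lie in isolated pairs. Two types can occur only if both units are flags. In that event, let $x,x'>0$ be the deficiencies of the major points, and let $n,n'\ge1$ count the pairs of each type. Then $nx'\le x$ and $n'x\le x'$, so $n=n'=1$.

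Thus all but $O(1)$ elements lie in $n$ pairs of a single type, and $n\ge1$ since $T$ is large. The points of these pairs lie on one major line $\ell$ and have equal masses. Treating their mass as a single unknown gives a nonsingular system of order $O(1)$, whose coefficients are $0$ or $1$ except for one coefficient $n$. Since $\tau=1+\sum_{p\notin\ell}\mu_p$, Cramer's rule gives
\[
\frac1T=\frac{\alpha n+\beta}{\alpha'n+\beta'}
\]
with bounded integers $\alpha,\beta,\alpha',\beta'$. If $\alpha\ne0$, then $T=O(1)$. Hence $\alpha=0$, so $\den(T)\le|\beta|$ and (A) holds.

\subsubsection*{Three units}
The stray points have total mass between $1/2$ and $1+3\epsilon$. One of them, $p$, has mass at least $\eta^2/128>\epsilon$. So no line through $p$ contains a major point. The heaviest line through $p$ has weight at most $1-\eta$, so the two heaviest have weights at least $\eta^2/4>\epsilon$. They therefore meet no major line, and consist of stray points. But their union has mass $2-\mu_p\ge1+\eta$, a contradiction.

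\subsubsection*{Four units}
Adding up the masses gives
\begin{equation}\label{eq:total}
\frac1T=\sum_{p\text{ lone}}(1-\mu_p)-\sum_{p\text{ stray}}\mu_p .
\end{equation}
By this identity and its dual, there is a lone point and a lone line.

The minor points that are not on lone lines have total mass below $8\epsilon$. Since minor points have mass at most $1-\eta$, every stray line meets at least two lone lines.

Suppose that there are exactly two lone lines, of deficiencies $u_1,u_2$, and that the stray lines have total weight $\omega>0$. A stray line meets each lone line in a point of mass greater than $\eta-8\epsilon>\epsilon$, and such a point lies on no regular line. If the $i$th lone line has $n_i$ such points, then $\omega=n_iu_i$. The dual of~\eqref{eq:total} gives $u_1+u_2>\omega$, so $n_1=1$ or $n_2=1$. Hence all stray lines pass through one point of a lone line. We declare this point major. This creates a flag and makes all stray lines regular.

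Simultaneously, we make the dual change if there are exactly two lone points and some stray point. The newly major elements are incident with no previously regular element, so it remains true that no element is incident with two major ones. The first fact above and~\eqref{eq:total} also remain true, and we will not use the threshold $\epsilon$ again.

Passing to the dual if necessary, assume that there are at least as many lone lines as lone points. Then there are no stray points, and stray lines occur only if there are three lone lines.

From now on, \emph{multiply all masses, weights, and deficiencies by $T$}. Denote the major points by $P_i$ and the major lines by $\ell_i$, with deficiencies $x_i$ and $u_i$. An \emph{$i$-line} is a minor line through $P_i$, and an \emph{$i$-point} is a minor point on $\ell_i$. The following equations hold:
\begin{itemize}
\item[(E1)] the minor points of each $i$-line have total mass $x_i$;
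\item[(E2)] each lone or stray line has mass $T$;
\item[(E3)] for each flag $(P_i,\ell_i)$, the $i$-points have total mass $x_i$;
\item[(E4)] the deficiencies of the lone points sum to $1$.
\end{itemize}
This is a square system in $T$, the $x_i$, and the masses of the minor points. It is nonsingular: (E1)--(E3) say that every line has mass $T$, which determines the solution up to scale, and (E4) fixes the scale. Whenever we eliminate an unknown below, it is an integer combination of $1$ and the remaining unknowns. Thus Lemma~\ref{lem:den}, applied to the reduced system, bounds $\den(T)$.

If there are three lone lines, eliminate the deficiency of the lone point by (E4), and mark the stray lines and the column of $T$. Lemma~\ref{lem:den} gives $\den(T)=O(1)$.

Otherwise there are no stray elements, and the duals of (E1)--(E4) hold as well. Each minor element is incident with between one and three minor elements. There are at most $4T/x_i$ $i$-lines and at most $4T/u_i$ $i$-points. Three cases remain.

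\subsection{Case (i): No Flag}
Here $P_1,P_2,\ell_1,\ell_2$ are lone, and $x_1+x_2=u_1+u_2=1$. Label them so that $x_1\ge x_2$ and $u_1\ge u_2$. There are $O(T)$ $1$-lines and $1$-points. Hence all but $O(T)$ elements lie in isolated pairs made of a $2$-point and a $2$-line. Let $n$ be the number of these pairs.

Eliminate $x_1$, $T$, and the masses of these pairs. The two equations (E2) become one, stating that $\ell_1$ and $\ell_2$ have equal mass. Mark this row and the column of $x_2$; their common entry is $\pm n$. Lemma~\ref{lem:den}, with $\rho=\gamma=O(T+\sqrt n)$, gives $\den(T)=O(T^2+n)$. This proves (A) if $n\le100T^2$.

Suppose that $n>100T^2$. Then $0<x_2,u_2\le T/n<1/(100T)$, and there are at most $5T$ $1$-lines and at most $5T$ $1$-points. A minor line of weight greater than $u_2$ contains no $2$-point. So if a $1$-point lies on a $1$-line of weight greater than $u_2$, its mass is $x_1$.

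If a $2$-line had two minor points, its weight would be at most $u_2$. Its $1$-point would then lie on a $1$-line of weight at least $u_1-u_2>u_2$, and have mass $x_1>x_2$, which is impossible. Hence every minor point on a $2$-line has mass $x_2$. Any other $1$-point lies on a $1$-line of weight $u_1$ and has mass $x_1$. Any other $2$-point lies on a $1$-line and has mass $x_1$ or $x_1-x_2$. The equations (E2) thus read
\[
T=fx_1+hx_2=gx_1+n'x_2,
\]
with integers $0\le f,g,h\le5T$ and $n'\ge n-5T$. Put $z=n'+f-g-h>0$. Substituting $x_1=1-x_2$ gives
\[
x_2=\frac{f-g}{z},\qquad f-T=(f-h)x_2 .
\]
In particular, $f>g$ and $|f-T|<1/20$. Eventually $0<\lceil T\rceil-T<1/2$, so $f=\lceil T\rceil$ and $f>h$. Thus (B) holds with $a=f-g$ and $b=f-h$.

\subsection{Case (ii): One Flag}
Let $P_1,\ell_1,\ell_2$ be lone, with $u_1\ge u_2$, and let $(P_3,\ell_3)$ be the flag. Then $x_1=u_1+u_2=1$. Again there are $O(T)$ $1$-lines and $1$-points, and every $3$-point lies on a $1$-line. So all but $O(T)$ elements lie in $n$ isolated pairs made of a $2$-point and a $3$-line.

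Eliminate $x_1$, $T$, and the masses of these pairs. Mark the remaining equation from (E2) and the column of $x_3$. Each mass occurs in at most two unmarked equations; for a $3$-point, these are (E3) and the equation of its $1$-line. Hence $\den(T)=O(T^2+n)$, which proves (A) if $n\le T^2$.

Suppose that $n>T^2$, so that $0<x_3\le T/n<1/3$. Each $1$-line has a minor point of mass at least $1/3$. This point is not a $3$-point and is not on a $3$-line, so the line has weight $u_1$ or $u_2$. There is a $3$-point, and its only minor line is a $1$-line, so $u_3\le1$. The lines of the $n$ pairs have weight $u_2$ each, so $nu_2\le u_3\le1$.

Now $T$ is the total weight of at most $4T$ $1$-lines, each of weight $u_2$ or $1-u_2$. So $T$ is within $4/T$ of an integer. Since $0<\theta<1/2$, this happens only finitely often.

\subsection{Case (iii): Two Flags}
Let $P_1,\ell_1$ be lone, and let $(P_2,\ell_2)$ and $(P_3,\ell_3)$ be the flags. Then $x_1=u_1=1$. Put $\bar x=\max\{x_2,x_3\}$ and $\bar u=\max\{u_2,u_3\}$.

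Call an incident $1$-point and $1$-line a \emph{link}, and call a minor element \emph{unlinked} if it belongs to no link. An unlinked $1$-point receives weight $1$ from the $2$-lines and $3$-lines, whose total weight is $u_2+u_3$. So there are at most $2\bar u$ unlinked $1$-points and, dually, at most $2\bar x$ unlinked $1$-lines.

\subsubsection{Very unequal deficiencies}
Suppose that
\begin{equation}\label{eq:unbal}
x_2>x_3+\max\{1,x_3\}.
\end{equation}
Each $2$-line then has a $1$-point of mass at least $x_2-x_3$, which is too heavy to lie on another minor line. Substitute $x_1=1$, and remove the following unknowns in order, each with the only remaining equation that contains it: $T$; the masses of these $1$-points; $x_2$; and the masses in isolated pairs made of a $2$-point and a $3$-line.

There remain $O(T)$ equations, and each remaining mass occurs in at most two of them. Marking the column of $x_3$ gives $\den(T)=O(T)$.

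We may therefore assume that~\eqref{eq:unbal} fails, and that so do its three variants obtained by exchanging the flags or dualizing.

\subsubsection{Large deficiencies}
Suppose that $\bar x\ge4$; the case $\bar u\ge4$ is dual. By our assumption, $x_2,x_3\ge\bar x/2$. Let $n_1$ count the $2$-lines and $3$-lines, and let $n_2$ count the $2$-points and $3$-points. Then $n_1\le16T/\bar x$.

A linked point has mass at most $1$. So a $2$-line or $3$-line with no unlinked $1$-point contains a $2$-point or $3$-point of mass at least $\bar x/2-1\ge\bar x/4$. These points are distinct for distinct lines and have total mass at most $2\bar x$. Hence there are at most eight such lines, and $n_1\le8+4\bar u$.

If $\bar u<4$, then $n_1\le24$ and $n_2\le8T+n_1$. If $\bar u\ge4$, the dual argument gives $n_2\le8+4\bar x$. In both cases, $n_1n_2=O(T)$.

Eliminate $x_1$ and $T$. Mark the at most eight lines above, the two equations (E3), and the columns of $x_2$ and $x_3$. A linked point now occurs in one unmarked equation, and every other point in at most two. Lemma~\ref{lem:den} gives $\den(T)=O(n_1^2n_2^2)=O(T^2)$, so (A) holds.

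\subsubsection{Bounded deficiencies}
It remains to show that $\bar x,\bar u<4$ holds only finitely often. Suppose otherwise, and keep only these configurations. We will show that $\theta$ is rational.

Form a digraph $\Gamma$ on the unlinked minor elements. Draw an arc $\ell\to p$ if $p\in\ell$. Draw an arc $p\to\ell$ if some link has its line through $p$ and its point on $\ell$. The degrees, total mass, and total weight of $\Gamma$ are $O(1)$. Give a vertex the label $\sigma=1$ if it is incident with a member of a link, and $\sigma=0$ otherwise. Eliminating the links from (E1) and its dual gives, for each $i$-line $\ell$ and each $i$-point $p$ of $\Gamma$,
\begin{align}
\sum_{p':\,\ell\to p'}\mu_{p'}-\sum_{p':\,p'\to\ell}\mu_{p'}&=x_i-\sigma_\ell,\label{eq:line}\\
\sum_{\ell':\,\ell'\to p}w_{\ell'}-\sum_{\ell':\,p\to\ell'}w_{\ell'}&=u_i-\sigma_p.\label{eq:point}
\end{align}
In the same way, (E2) shows that $T$ is the number of links plus
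\[
\Phi\triangleq\sum_{1\text{-points }p\in\Gamma}\mu_p-\sum_{p\in\Gamma}\sigma_p\mu_p .
\]

\emph{Passing to a limit.} Sort the points, and separately the lines, into classes according to $(i,\sigma)$. Pass to a subsequence along which the $x_i$, the $u_i$, and the total mass or weight of each class converge, and each class either has constant cardinality or grows without bound. Summing~\eqref{eq:line} or~\eqref{eq:point} over a growing class shows that its right-hand side tends to $0$.

Call a vertex \emph{special} if it belongs to a class of constant cardinality or is adjacent to a vertex that does. Call it \emph{ordinary} otherwise. The special vertices are bounded in number, and include all $1$-points and $1$-lines of $\Gamma$ and their neighbors. Consequently, an ordinary line has at most one outgoing arc, and an ordinary point has at most one incoming arc.

Since degrees are bounded, a diagonal argument gives a further subsequence along which, for every $k$, the radius-$k$ neighborhood of the special vertices is eventually the same labeled digraph, with converging masses and weights. In the resulting countable limit digraph, delete the vertices of zero mass or weight. Let $\Gamma^*$ be the union of the weakly connected components that then contain a special vertex. Its masses and weights are positive and summable. They satisfy~\eqref{eq:line} and~\eqref{eq:point}, with right-hand side $0$ at ordinary vertices.

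\emph{The digraph $\Gamma^*$ is finite.} No ordinary vertex of $\Gamma^*$ is isolated. By~\eqref{eq:line}, an ordinary line has at least one in-neighbor and exactly one out-neighbor, whose mass is the sum of the masses of the in-neighbors. By~\eqref{eq:point}, an ordinary point has exactly one in-neighbor, whose weight is the sum of the weights of the out-neighbors. Thus, as a directed walk passes through ordinary vertices, masses never decrease and weights never increase.

On a directed cycle of ordinary vertices, masses and weights would be constant, so no other arc could touch the cycle. It would be a component without a special vertex, so no such cycle exists. Now walk backward from any vertex. Until a special vertex is reached, the walk can be continued, it does not repeat a vertex, and the weights along it do not decrease. By summability, it reaches a special vertex.

It follows that every point of $\Gamma^*$ has at least the mass of some point of $\Gamma^*$ that is special or adjacent to a special vertex. There are finitely many of the latter, so the masses are bounded away from $0$. Hence $\Gamma^*$ has finitely many points, and therefore finitely many lines.

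\emph{The limit of $\Phi$ is rational.} If the limiting total of a class exceeds its total in $\Gamma^*$, add an isolated vertex of that class carrying the difference. Such a class is growing, so~\eqref{eq:line} or~\eqref{eq:point} holds at the new vertex. The value of $\Phi$ on this finite digraph is the limit of $\Phi$ along the sequence.

Consider on this digraph the equations~\eqref{eq:line} and (E3), with $x_1=1$, as a system in the unknowns $\mu_p,x_2,x_3$. It has integer coefficients, and the limit values solve it. For any real solution, multiply~\eqref{eq:line} by the limit weight $w_\ell$, sum over $\ell$, and apply~\eqref{eq:point}, (E3), and the dual of (E3). The terms $u_2x_2+u_3x_3$ appear on both sides and cancel, leaving
\[
\Phi=\sum_{1\text{-lines }\ell}w_\ell-\sum_\ell\sigma_\ell w_\ell .
\]
So $\Phi$ takes the same value on all solutions. Since the system has a rational solution, this value is rational. But $T-\Phi$ is always an integer, so the limit of $\Phi$ is congruent to $-\theta$ modulo $1$. This contradicts the irrationality of $\theta$, and completes the proof of Lemma~\ref{lem:class}.\hfill$\square$

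\section{Proof of Theorem~\ref{thm:LB}}\label{sec:LB}
A \emph{template of dimension $k$} is a $k\times K$ matrix $G$ over $\mathbb F_q$, together with vectors $g_1,\dots,g_J$ in its row space and nonnegative weights $w_1,\dots,w_J$, such that:
\begin{itemize}
\item each $g_j$ has exactly $R=K-D$ zero entries;
\item at each coordinate, the vectors $g_j$ that vanish there have total weight $1$.
\end{itemize}
By double counting, the numbers $p_j=w_jR/K$ sum to $1$. A public template defines the following protocol.

\textbf{Step 1:} The user draws $j$ with probability $p_j$, and a uniformly random permutation $\pi$ of $[K]$ that maps $W$ onto the support of $g_j$. The user then builds an $L\times K$ matrix $M$. For $i\in W$, column $\pi(i)$ is the column of $V$ belonging to message $i$, divided by $g_j(\pi(i))$. The other columns are independent and uniform. The query is $(\pi,M)$ if $M$ is MDS, and a special symbol $\bot$ otherwise.

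\textbf{Step 2:} On receiving $\bot$, the server returns $X$. Otherwise it forms $\tilde X$ with $\tilde X_{\pi(i)}=X_i$, and returns $M\diag(g)\tilde X$ for each of the $k$ rows $g$ of $G$.

\textbf{Step 3:} Since $g_j$ is in the row space of $G$, in either case the user can compute $M\diag(g_j)\tilde X=VX_W$.

\begin{lemma}\label{lem:prot}
If a template of dimension $k$ exists for every sufficiently large prime $q$, then $C\ge1/k$ for every $L\le D$.
\end{lemma}

\begin{proof}
Fix $\pi$ and an MDS matrix $M$. For each $j$, exactly one pair $(W,V)$ is consistent with $(j,\pi,M)$, and this $V$ is MDS. Hence the triple has probability $p_jq^{-LR}/(K!\,|\mathbb V|)$. Given the query $(\pi,M)$, the index $j$ therefore still has distribution $(p_j)$, and each message lies outside the support with probability $R/K$. Privacy thus holds for every query other than $\bot$. By the law of total probability, it holds for $\bot$ as well.

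Among any $L$ columns of $M$, those taken from $V$ are independent, and each random column lies in the span of the others with probability at most $1/q$. So the probability $\xi$ of $\bot$ is at most $L\binom KL/q$. Finally, $H(\mathbf A)\le1+kLB+\xi KB$. Letting $q\to\infty$ proves the claim.
\end{proof}

\subsection{A Template of Dimension Three}
Let $r=ab$ with $a,b\in[v]$, and put $R_0=vm-ab$, so that $R=tR_0$. A \emph{block} is a set of coordinates that will receive equal columns in $G$. Blocks of the first kind have size $t(m-a)$, and blocks of the second kind have size $ta$. Partition $[K]$ into four parts:
\begin{itemize}
\item $\Lambda_1$, with $v$ blocks of the first kind and $v-b$ of the second;
\item $\Lambda_2$, with $v-a$ blocks of the first kind and $v+m-a-b$ of the second;
\item $\Pi_1$, of size $R-t(m-a)$;
\item $\Pi_2$, of size $R-ta$.
\end{itemize}
Then $|\Lambda_1|=|\Lambda_2|=R$, and the total is $4R-tm=K$.

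Number all blocks consecutively. Block $i$ receives the column $(2i,2i,1)^{\top}$ if it is in $\Lambda_1$, and $(2i,2i+1,1)^{\top}$ if it is in $\Lambda_2$. The parts $\Pi_1$ and $\Pi_2$ receive $(1,0,0)^{\top}$ and $(0,1,0)^{\top}$.

Let $G_1,G_2,G_3$ be the rows of $G$, and let $q$ be a large prime. The vectors $G_2-G_1$ and $G_2-G_1-G_3$ vanish exactly on $\Lambda_1$ and $\Lambda_2$, respectively. For each block of the first kind, some $G_2-\lambda G_3$ vanishes exactly on that block and $\Pi_1$. For each block of the second kind, some $G_1-\lambda G_3$ vanishes exactly on that block and $\Pi_2$. Each of these vectors has $R$ zeros.

Put $u_1=(m-b)/R_0$ and $u_2=b/R_0$. Give weight $1-u_i$ to the vector vanishing on $\Lambda_i$, and weight $u_i$ to the vector of each block in $\Lambda_i$. Every coordinate of $\Lambda_1\cup\Lambda_2$ then receives weight $1$. So do the coordinates of $\Pi_1$ and $\Pi_2$, because
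\begin{align*}
v(m-b)+(v-a)b&=R_0,\\
(v-b)(m-b)+(v+m-a-b)b&=R_0 .
\end{align*}
By Lemma~\ref{lem:prot}, $C\ge1/3$.

\subsection{A Template of Dimension Four}
Let the parameters be admissible with $v$ large. Write $t=2^jL$ and $E=tm$, and note that $r<m\le2^j$. Division with remainder gives $2^jr=e_1m+e_2$ with $0\le e_1,e_2<2^j$. Expanding $e_1$ and $e_2$ in binary, we obtain $tr=\delta_1+\dots+\delta_s$, where each $\delta_i$ is a proper divisor of $E$ and $s\le2j\le v/2$.

We regard the columns of $G$ as points, with multiplicities, of the projective $3$-space over $\mathbb F_q$. Zero sets of vectors in the row space are then cut out by planes. Inside a plane $\Pi$, make the following choices.
\begin{itemize}
\item For each $i\in[s]$, take a line of weight $1-\delta_i/E$ carrying $E/\delta_i$ points of multiplicity $\delta_i$. Join each of these points, by a line of weight $\delta_i/E$, to one further point of multiplicity $E-\delta_i$.
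\item Take $v-2s$ points of multiplicity $E$, each with one line of weight $1$ through it.
\end{itemize}
These account for $vE-tr=R$ columns. Each listed line carries $E$ columns and each point receives weight $1$, so the lines have total weight $R/E$.

Outside $\Pi$, add a point $P$ of multiplicity $R-E$ and two points of multiplicity $R$. The total is $4R-E=K$. Use the following planes: $\Pi$, with weight $1-E/R$; the span of $P$ and each listed line, with $E/R$ times the weight of that line; and one plane of weight $1$ through each of the last two points.

If all choices are made at random, then with probability tending to $1$ as $q\to\infty$ there are no unintended coincidences or incidences. Each chosen plane then carries exactly $R$ columns, and each column receives weight $1$. By Lemma~\ref{lem:prot}, $C\ge1/4$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}
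For fixed $L$, admissible $K$ and $D$ have $O(\log v)$ bits. By Corollary~\ref{cor:cap}, one instance of the capacity problem decides whether $r\in\mathcal M_v$, provided that $v\ge v_0$, $v^2/2\le r\le v^2$, and a suitable $m$ is available.

In both reductions below, for some $k=O(\log r)$, the integer $r$ has fewer than $k$ odd prime divisors, all larger than $k$. Each of them divides at most one of the first $k$ odd integers above $\kappa r$. One of these integers is therefore coprime to $r$, and serves as $m$ when $r$ is large.

\subsection{Reduction from Partition}
Given positive integers $s_1,\dots,s_n$ with sum $s$, it is NP-complete to decide whether some $I\subseteq[n]$ has $|I|=n/2$ and $\sum_{i\in I}s_i=s/2$~\cite[Problem SP12]{GJ}. Multiplying the $s_i$ by a constant, we may assume that $h=100s^2$ is large. For each $i$, find a prime $p_i$ with
\[
0\le p_i-(h^6+s_ih^5)\le2h^4 .
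\]
By Ingham's theorem~\cite{I}, the interval $[y,y+y^{2/3}]$ contains $(1+o(1))y^{2/3}/\ln y$ primes. Random sampling with deterministic primality testing~\cite{AKS} therefore finds the $p_i$ in expected polynomial time, without error. Put
\[
r=p_1\cdots p_n,\qquad v=\Big\lfloor\sqrt{r\big(1+\tfrac1{2h}\big)}\Big\rfloor .
\]
Then $v^2/2\le r\le v^2$. Moreover, $r\in\mathcal M_v$ exactly when $r=ab$ with $1\le a/b\le1+1/(2h)$.

We have $|\ln p_i-6\ln h-s_i/h|\le2s_i^2/h^2$, and these errors sum to at most $1/(50h)$. Every factorization $r=ab$ has $a=\prod_{i\in I}p_i$ for some $I$. If $I$ solves the partition instance, then $|\ln(a/b)|\le1/(50h)$. If it does not, then $|\ln(a/b)|\ge49/(50h)$. Thus $r\in\mathcal M_v$ if and only if the instance has a solution.

\subsection{Reduction from Factoring}
It suffices to find a nontrivial divisor of a large composite integer $n$. After trial division, we may assume that its prime divisors exceed $\lceil\log_2n\rceil+1$. For each integer $0\le i\le\log_2n$, put $r=2^in$. By binary search with the oracle, find the least integer $v\in[\sqrt r,\sqrt{2r}]$ with $r\in\mathcal M_v$, if there is one. This $v$ is the least divisor of $r$ that is at least $\sqrt r$. Compute $\gcd(v,n)$.

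To see that some $i$ succeeds, write $n=ef$ with $1<e\le f$, and choose $i$ with $2^ie\le f<2^{i+1}e$. Then $f$ is a divisor of $r$ in $[\sqrt r,\sqrt{2r}]$, so $v$ exists and $v\le f<n$. If $v$ were coprime to $n$, it would divide $2^i$, which is impossible because $2^i<\sqrt r$. Hence $1<\gcd(v,n)<n$.\hfill$\square$

\section{Conclusion and Future Work}
We determined the capacity of IPLT with MDS coefficients on an infinite family of parameters, for every $L$, and found that it encodes membership in a multiplication table. As a result, unless $\mathrm{NP}=\mathrm{ZPP}$, efficiently computable bounds on the capacity cannot be brought within a ratio less than $4/3$ for all parameters. The following questions remain.
\begin{itemize}
\item[1)] Randomness enters the NP-hardness reduction only in the choice of primes. Can it be removed? Is deciding whether $C\ge1/3$ in NP?
\item[2)] Does the capacity have a simple exact formula when $D/L$ is bounded?
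\item[3)] Does the hardness persist with side information~\cite{HS20} or with several servers~\cite{EH}?
\end{itemize}

\appendix[An Illustrative Example]
Take $L=t=1$, $v=2$, $m=3$, and $a=b=1$, so that $K=17$, $D=12$, and $R=5$. The bounds~\eqref{eq:old} give $1/6\le C\le1/2$.

In the template of dimension three, let $\Lambda_1$ have blocks $\{1,2\},\{3,4\},\{5\}$, and let $\Lambda_2$ have blocks $\{6,7\},\{8\},\{9\},\{10\}$. Let $\Pi_1=\{11,12,13\}$ and $\Pi_2=\{14,\dots,17\}$. Write $Y_1,\dots,Y_9$ for the sums $\sum_iM_i\tilde X_i$ over these nine sets, in this order. For a prime $q\ge17$, the server returns
\begin{align*}
A_1&=2Y_1+4Y_2+6Y_3+8Y_4\\&\qquad+10Y_5+12Y_6+14Y_7+Y_8,\\
A_2&=2Y_1+4Y_2+6Y_3+9Y_4\\&\qquad+11Y_5+13Y_6+15Y_7+Y_9,\\
A_3&=Y_1+\dots+Y_7 .
\end{align*}
From the server's viewpoint, the demand is one of nine combinations:
\begin{center}
\begin{tabular}{llc}
Demand & Zero set & Probability\\ \hline
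$A_2-A_1$ & $\{1,\dots,5\}$ & $3/17$\\
$A_2-A_1-A_3$ & $\{6,\dots,10\}$ & $4/17$\\
$A_2-2A_3$ & $\Pi_1\cup\{1,2\}$ & $2/17$\\
$A_2-4A_3$ & $\Pi_1\cup\{3,4\}$ & $2/17$\\
$A_2-9A_3$ & $\Pi_1\cup\{6,7\}$ & $1/17$\\
$A_1-6A_3$ & $\Pi_2\cup\{5\}$ & $2/17$\\
$A_1-10A_3$ & $\Pi_2\cup\{8\}$ & $1/17$\\
$A_1-12A_3$ & $\Pi_2\cup\{9\}$ & $1/17$\\
$A_1-14A_3$ & $\Pi_2\cup\{10\}$ & $1/17$
\end{tabular}
\end{center}
Every position lies in the zero set with probability $5/17$, as privacy requires. By Lemma~\ref{lem:prot} and Remark~\ref{rem:half}, $C(17,12,1)=1/3$.

\begin{thebibliography}{99}
\bibitem{HES} A. Heidarzadeh, N. Esmati, and A. Sprintson, ``Single-server private linear transformation: The individual privacy case,'' arXiv:2106.05222, 2021.
\bibitem{HKRS} A. Heidarzadeh, S. Kadhe, S. El Rouayheb, and A. Sprintson, ``Single-server multi-message individually-private information retrieval with side information,'' arXiv:1901.07509, 2019.
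\bibitem{HS22} A. Heidarzadeh and A. Sprintson, ``The linear capacity of single-server individually-private information retrieval with side information,'' arXiv:2202.12229, 2022.
\bibitem{HS20} A. Heidarzadeh and A. Sprintson, ``Private computation with individual and joint privacy,'' arXiv:2001.04545, 2020.
\bibitem{HESJ} A. Heidarzadeh, N. Esmati, and A. Sprintson, ``Single-server private linear transformation: The joint privacy case,'' arXiv:2106.05220, 2021.
\bibitem{EH} N. Esmati and A. Heidarzadeh, ``Multi-server private linear computation with joint and individual privacy guarantees,'' arXiv:2108.09271, 2021.
\bibitem{CFGG} F. R. K. Chung, Z. F\"uredi, M. R. Garey, and R. L. Graham, ``On the fractional covering number of hypergraphs,'' \emph{SIAM J. Discrete Math.}, vol.~1, pp.~45--49, 1988.
\bibitem{GLPR} G. Gottlob, M. Lanzinger, R. Pichler, and I. Razgon, ``Fractional covers of hypergraphs with bounded multi-intersection,'' arXiv:2007.01830, 2020.
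\bibitem{SS} L. S. Shapley and R. N. Snow, ``Basic solutions of discrete games,'' in \emph{Contributions to the Theory of Games I}. Princeton Univ. Press, 1950, pp.~27--35.
\bibitem{AB} S. Arora and B. Barak, \emph{Computational Complexity: A Modern Approach}. Cambridge Univ. Press, 2009.
\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. W. H. Freeman, 1979.
\bibitem{I} A. E. Ingham, ``On the difference between consecutive primes,'' \emph{Quart. J. Math.}, vol.~8, pp.~255--266, 1937.
\bibitem{AKS} M. Agrawal, N. Kayal, and N. Saxena, ``PRIMES is in P,'' \emph{Ann. of Math.}, vol.~160, pp.~781--793, 2004.
\end{thebibliography}

\end{document}
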